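\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ob}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf A Short Safety Proof for Voting-Based Control of\\
Eigenvalue Observable Linear Systems under Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensor attacks can make the state of a linear system impossible to determine. Tan, Ong, Tabuada, and Ames gave an efficiently computable input constraint, based on voting in each generalized eigenspace, that protects a polyhedral safe set even then. We give a short, self-contained proof of their safety theorem. Assume that every eigenvalue is observed by more sensors than can be attacked, and that the constraint holds from some time on with parameter $\gamma\in(0,1]$. We show that each step then moves the true state a fraction $\gamma$ of the way to a safe point. The distance to the safe set therefore contracts by the factor $1-\gamma$, which gives invariance and convergence together. No result on secure state reconstruction or on barrier functions is needed. The original invariance claim has an off-by-one error in its starting time; we exhibit it and prove both natural corrections.
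\end{abstract}

\section{Introduction}

A feedback controller knows its plant through sensors, so an adversary who corrupts a few of them may steer the plant into danger. Control barrier functions (CBFs) \cite{ames,agrawal} turn a safety requirement into a constraint on the input. That constraint depends on the state, however, and the state is what the adversary conceals.

Secure state reconstruction (SSR) seeks to recover the state from corrupted data \cite{fawzi}. The problem is NP-hard in general \cite{mao}, but it becomes tractable when the modes can be treated one at a time, as in the observers of Mitra and Sundaram \cite{mitra}. In particular, Mao et al.\ \cite{mao} solve it by majority votes when at most $s$ sensors are attacked and each eigenvalue is observed by at least $2s+1$ sensors.

With less redundancy, several \emph{plausible} states may explain the same data. For such severe attacks, Tan, Ong, Tabuada, and Ames first imposed the CBF condition on every plausible state \cite{tan24}; see \cite{flight} for an extension to noisy measurements. They then avoided enumerating these states by means of a threshold vote, and showed that the resulting constraint ensures safety \cite[Thm.~1]{tan25}. Their proof, the only one we know, has three stages. An enumeration algorithm is shown to return exactly the plausible states, using results of \cite{mao,tan24}. A maximum over these states is then compared with the bound obtained by voting. Finally, invariance and convergence are quoted from CBF theory.

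In this paper we prove the theorem by following the true state alone. Our contributions are these:
\begin{enumerate}
\item We replace the first two stages by one eigenvector argument and one count. Plausible sets, sparse observability, and the enumeration algorithms are not needed.
\item We replace the third stage by writing the next state as a convex combination of the current state and a safe point. Both conclusions then follow from one inequality, with a sharp rate, in any norm, and for bounded or unbounded safe sets.
\item We correct the starting time in the invariance claim. The convergence claim is proved as printed.
\end{enumerate}

The constraint and the count of intact votes are due to \cite{tan25}, and the decomposition is that of \cite{mao}. The eigenvector argument is the classical one behind the Hautus test \cite{hautus}. Proving only that the true state survives is customary in set-based estimation; see \cite[Thm.~1]{niazi} for sensor attacks. Our convex combination has the form of a Frank--Wolfe step \cite{fw}, where convexity likewise keeps the iterates feasible. What we add is the observation that these elementary steps prove the whole theorem.

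\textbf{Notation:} We write $[p]=\{1,\dots,p\}$, $C_i$ for row $i$ of $C$, and $[v]_k$ for entry $k$ of $v$. Vector inequalities are entrywise. Any norm on $\mathbb{R}^n$ may be used, and $\|x\|_{\Cs}:=\inf_{c\in\Cs}\|x-c\|$.

\section{Preliminaries and problem formulation}

The plant is
\begin{equation}\label{eq:sys}
\begin{aligned}
x(\tau+1)&=Ax(\tau)+Bu(\tau),\\
y(\tau)&=Cx(\tau)+e(\tau),
\end{aligned}
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, and $y,e\in\mathbb{R}^p$. Sensor $i$ is \emph{intact} if $e_i\equiv0$, and \emph{attacked} otherwise. Throughout, at most $s$ sensors are attacked, and $e$ is otherwise arbitrary. The safe set is the closed convex set
\[
\Cs=\{x\in\mathbb{R}^n: Hx+g\ge0\},\quad H\in\mathbb{R}^{l\times n},\ g\in\mathbb{R}^l .
\]

We have $x(\tau)=A^\tau x(0)+w(\tau)$, where the forced response $w(\tau):=\sum_{\sigma=0}^{\tau-1}A^{\tau-1-\sigma}Bu(\sigma)$ is known to the controller. At a time $t\ge n-1$, let $\Ob_i$ have rows $C_iA^\tau$ and let $Y_i$ have entries $y_i(\tau)-C_iw(\tau)$, for $0\le\tau\le t$. Then
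\begin{equation}\label{eq:intact}
Y_i=\Ob_i x(0)\quad\text{for every intact sensor } i.
\end{equation}
We suppress the dependence on $t$ here and below.

\subsection{Eigenvalue observability}

Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $A$, and let $V^j:=\ker(A-\lambda_jI)^n\subseteq\mathbb{C}^n$. The projections $P_j$ of the direct sum $\mathbb{C}^n=\bigoplus_jV^j$ add up to $I$ and are polynomials in $A$ (see the Appendix).

\begin{definition}[\cite{mao,tan25}]\label{def:obs}
Sensor $i$ \emph{observes} $\lambda_j$ if the matrix $\begin{bsmallmatrix}A-\lambda_jI\\ C_i\end{bsmallmatrix}$ has rank $n$. If at least $q+1$ sensors observe each eigenvalue, the system is called \emph{$q$-eigenvalue observable}.
\end{definition}

\subsection{The voting constraint}

Fix $q\ge s$ and $\gamma\in(0,1]$.\footnote{The range of $\gamma$ is implicit in \cite{tan25}; it is $(0,1)$ in \cite[Def.~2]{tan24}.} We recall the construction in \cite[Algs.~2 and~5]{tan25}. If sensor $i$ observes $\lambda_j$, its data are projected by a matrix $\tilde P_i^j$ such that
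\begin{equation}\label{eq:proj}
\tilde P_i^j\Ob_i=\Ob_iP_j .
\end{equation}
Its \emph{vote} in $V^j$ is the solution, if there is one, of
\begin{equation}\label{eq:vote}
\Ob_iv=\tilde P_i^jY_i,\qquad v\in V^j .
\end{equation}
Section~\ref{sec:vote} shows that $\tilde P_i^j$ exists and that the solution is unique. Let $X_j$ be the finite set of vectors that receive at least $q+1-s$ votes in $V^j$. Define
\begin{gather*}
K_0:=H\big((1-\gamma)I-A\big),\qquad K:=K_0A^t,\\
Q:=K_0w(t)-\gamma g,\qquad
[\overline M]_k:=\sum_{j\in[r]}\max_{v\in X_j}\re[Kv]_k .
\end{gather*}
The real part, which \cite{tan25} omits, gives the maximum a meaning for nonreal eigenvalues and changes nothing otherwise. The constraint \cite[Eq.~(15)]{tan25} is
\begin{equation}\label{eq:con}
HBu(t)\ge\overline M+Q .
\end{equation}

\begin{problem}\label{prob}
For a $q$-eigenvalue observable system, show that inputs satisfying \eqref{eq:con} keep a safe state in $\Cs$ and drive the distance from any other state to $\Cs$ to zero.
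\end{problem}

As in \cite[Thm.~1]{tan25}, the inputs are assumed to satisfy \eqref{eq:con}. Feasibility is a separate question.

\section{The true state always survives the vote}\label{sec:vote}

In this section we show that $\overline M$ bounds $Kx(0)$. The reason is that a single intact sensor determines each component of $x(0)$ whose eigenvalue it observes.

\begin{lemma}\label{lem}
Let $t\ge n-1$, and let sensor $i$ observe $\lambda_j$. Then $\Ob_iv=0$ implies $P_jv=0$ for all $v\in\mathbb{C}^n$.
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem, $N:=\ker\Ob_i$ is $A$-invariant. Since $P_j$ is a polynomial in $A$, the space $P_jN$ is $A$-invariant and lies in $N\cap V^j$. If it were nonzero, it would contain an eigenvector $\xi$ of $A$. Then $A\xi=\lambda_j\xi$ because $\xi\in V^j$, and $C_i\xi=0$ because $\xi\in N$. This contradicts Definition~\ref{def:obs}.
\end{proof}

By the lemma, $\Ob_iv\mapsto\Ob_iP_jv$ is a well-defined linear map on the range of $\Ob_i$, and any linear extension of it satisfies \eqref{eq:proj}. The lemma also shows that $\Ob_i$ is injective on $V^j$, so \eqref{eq:vote} has at most one solution.

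\begin{proposition}\label{prop}
Let \eqref{eq:sys} be $q$-eigenvalue observable with $q\ge s$, and let $t\ge n-1$. Then $P_jx(0)\in X_j$ for every $j$, and $Kx(0)\le\overline M$.
\end{proposition}

\begin{proof}
At least $q+1-s$ sensors both observe $\lambda_j$ and are intact. Each has $\tilde P_i^jY_i=\Ob_iP_jx(0)$ by \eqref{eq:intact} and \eqref{eq:proj}, and hence votes for $P_jx(0)$. Thus $P_jx(0)\in X_j$, and
\[
[Kx(0)]_k=\sum_{j\in[r]}\re[KP_jx(0)]_k\le[\overline M]_k .\qedhere
\]
\end{proof}

\section{Safety by a convex combination}

We now solve Problem~\ref{prob}. The idea is to stretch the step from $x(t)$ to $x(t+1)$ by the factor $1/\gamma$: the constraint forces the stretched step to end in $\Cs$.

\begin{theorem}\label{thm}
Let \eqref{eq:sys} be $q$-eigenvalue observable with $q\ge s$, let $\gamma\in(0,1]$, and let $t_0\ge n-1$. If \eqref{eq:con} holds for all $t\ge t_0$, then
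\begin{equation}\label{eq:contract}
\|x(t+1)\|_{\Cs}\le(1-\gamma)\|x(t)\|_{\Cs}\quad\text{for all }t\ge t_0 .
\end{equation}
In particular, $\|x(t)\|_{\Cs}\to0$, and $x(t_0)\in\Cs$ implies $x(t)\in\Cs$ for all $t\ge t_0$.
\end{theorem}

\begin{proof}
Fix $t\ge t_0$ and define $z\in\mathbb{R}^n$ by
\[
x(t+1)=(1-\gamma)x(t)+\gamma z .
\]
The dynamics, the constraint \eqref{eq:con}, and Proposition~\ref{prop} give
\begin{align*}
\gamma(Hz+g)&=HBu(t)-K_0x(t)+\gamma g\\
&=HBu(t)-Q-Kx(0)\\
&\ge\overline M-Kx(0)\ge0 .
\end{align*}
So $z\in\Cs$, and in particular $\Cs$ is nonempty. For any $c\in\Cs$, the point $(1-\gamma)c+\gamma z$ lies in $\Cs$ by convexity, and its distance from $x(t+1)$ is $(1-\gamma)\|x(t)-c\|$. Taking the infimum over $c$ proves \eqref{eq:contract}. The remaining claims follow by iteration, since $\Cs$ is closed.
\end{proof}

\begin{remark}
Proposition~\ref{prop} also yields \cite[Prop.~2]{tan25}, which says that $K\hat x\le\overline M$ for every plausible initial state $\hat x$. Indeed, $\hat x$ is by definition the true initial state of a run with at most $s$ attacked sensors and the same data up to time $t$, and $\overline M$ depends only on these data.
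\end{remark}

\subsection{Discussion on the original statement}

Theorem~1 of \cite{tan25} assumes $q$-eigenvalue observability with $s\le q\le2s$, imposes \eqref{eq:con} for $t\ge n$, and asserts
\begin{align}
x(n-1)\in\Cs&\implies x(t)\in\Cs\ \text{ for all }t\ge n,\label{eq:a}\\
x(n-1)\notin\Cs&\implies\|x(t)\|_{\Cs}\to0.\label{eq:b}
\end{align}
Theorem~\ref{thm} with $t_0=n$ proves \eqref{eq:b} as printed, and without the restriction $q\le2s$.

Implication \eqref{eq:a} is off by one step: it leaves $u(n-1)$ unconstrained, and Section~\ref{sec:ex} shows that it can fail. Theorem~\ref{thm} covers both ways of repairing it.
\begin{enumerate}
\item If \eqref{eq:con} is also imposed at $t=n-1$, then \eqref{eq:a} and \eqref{eq:b} hold verbatim (take $t_0=n-1$). This is the timing used in the proof of \cite[Thm.~1]{tan24}.
\item If \eqref{eq:con} is imposed only for $t\ge n$, then the conclusion of \eqref{eq:a} holds exactly when $x(n)\in\Cs$ (take $t_0=n$).
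\end{enumerate}

\section{A scalar example}\label{sec:ex}

One example shows that the correction is necessary and that the rate is sharp. Take $n=1$, $A=2$, $B=1$, $C=(1,1)^\top$, and $s=q=1$. Let $H=(1,-1)^\top$ and $g=(1,1)^\top$, so that $\Cs=[-1,1]$. Both sensors observe the only eigenvalue. With $e\equiv0$ we have $X_1=\{x(0)\}$, and \eqref{eq:con} reads
\[
|u(t)+(1+\gamma)x(t)|\le\gamma .
\]
Choose $x(0)=1$, $u(0)=0$, and $u(t)=\gamma-(1+\gamma)x(t)$ for $t\ge1$. Then \eqref{eq:con} holds for all $t\ge n$ and $x(n-1)\in\Cs$, yet $x(n)=2\notin\Cs$. Moreover, $x(t+1)-1=(1-\gamma)(x(t)-1)$ for $t\ge1$, so \eqref{eq:contract} holds with equality.

\section{Conclusion}

The safety theorem of \cite{tan25}, with its starting time corrected, rests on two facts. Under $q$-eigenvalue observability with $q\ge s$, the intact sensors carry every component of the true initial state past the voting threshold. Any input satisfying the resulting constraint then moves the state a fraction $\gamma$ of the way to a point of the convex safe set.

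\section*{Appendix: The two families of projections}

We recall why $P_j$ is a polynomial in $A$. By the Chinese remainder theorem, some $\pi_j\in\mathbb{C}[\zeta]$ is congruent to $1$ modulo $(\zeta-\lambda_j)^n$ and to $0$ modulo $(\zeta-\lambda_{j'})^n$ for all $j'\ne j$. Then $\pi_j(A)$ is the identity on $V^j$ and zero on each other $V^{j'}$, so it equals $P_j$.

We also match our notation with that of \cite{tan25}. There, $\tilde P_i^j$ is a matrix that fixes $\Ob_i(V^j)$ pointwise and annihilates $\Ob_i(V^{j'})$ for $j'\ne j$. This is precisely \eqref{eq:proj}, read on each generalized eigenspace. The votes in \cite{tan25} solve $\tilde P_i^j\Ob_iv=\tilde P_i^jY_i$ with $v\in V^j$, which is \eqref{eq:vote} because $P_jv=v$. The values of $\tilde P_i^j$ outside the range of $\Ob_i$ affect only the votes of attacked sensors, about which our proof assumes nothing.

\end{document}
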